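# Margin maximization determines how ReLU networks represent equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich-regime networks trained on same-different (SD) tasks develop hidden weights whose two halves are parallel or antiparallel. Tong and Pehlevan (2025) proved this for a surrogate problem with quadratic activations, frozen readouts, an averaged margin and infinitely many symbols. We solve the problem for the bias-free ReLU network itself, with trained readouts and the strict margin. For every number $L\ge2$ of orthonormal symbols, we give the maximum margin in closed form and characterize all networks that attain it. Each positive unit encodes a subset containing about a $12^{-1/4}$ fraction of the symbols, and each negative unit encodes a ranking. Exact parallel/antiparallel structure survives Gram matrix perturbations of order $L^{-1/2}$, and this order is sharp. For Gaussian symbols and sampled training pairs, we compute the limiting margin and test error when the vocabulary is much smaller or much larger than the input dimension.

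**Keywords:** equality reasoning; same-different; max margin; ReLU network; feature learning

## 1 Introduction

Deciding whether two objects are the same is among the simplest abstract judgments. Multi-layer perceptrons (MLPs) can learn it from examples and apply it to new objects (Geiger et al., 2023). The task is therefore a natural place to ask what a learned abstraction looks like inside a network.

Tong and Pehlevan (2025) observed that, under rich learning, units voting *same* apply identical weights to the two objects, while units voting *different* apply opposite weights. Their Theorem 1 derives this pattern from margin maximization after four simplifications: quadratic activations, readouts fixed at $\pm1$, an average margin, and infinitely many symbols and examples. They treat ReLU activations, readout sizes and test accuracy heuristically. We remove all four simplifications.

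**Contributions**

- We find the maximum margin and all optimal ReLU networks for every $L\ge2$ orthonormal symbols (Theorem 1).
- We prove that positive units are parallel for arbitrary symbols. We determine, up to constants, how much correlation between symbols guarantees antiparallel negative units (Theorem 2).
- We compute the limiting readout ratio and test error of all nearly optimal networks, at every level of test noise, in two regimes of vocabulary size (Theorem 3).

### 1.1 Related work

Geiger et al. (2023) give analytic and trained solutions to equality tasks. Brugiapaglia et al. (2020) and Boix-Adserà et al. (2024) identify symmetries that prevent generalization to unseen symbols. Recent theory treats fresh-symbol classification (Guan & Bradic, 2026) and transitive inference with exceptions (Cheng & Lippl, 2026) in kernel models, whose features are fixed. The closest result to ours is Theorem 1 of Tong and Pehlevan (2025).

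Global minimizers of weakly regularized logistic loss approach the maximum margin (Wei et al., 2019). So does infinite-width gradient flow, under regularity and convergence assumptions (Chizat & Bach, 2020).

We use the convex formulation of two-layer networks (Bach, 2017; Pilanci & Ergen, 2020). We also follow the certificate strategy of Morwani et al. (2024), who classify max margin networks with polynomial activations on algebraic tasks. Our main work is to find a certificate for ReLU and to control it under perturbation.

## 2 Setup

Fix symbols $s_1,\dots,s_L\in\mathbb R^d$ with Gram matrix $\Gamma$. The pair $x_{ij}=(s_i;s_j)$ has label $y_{ij}=1$ if $i=j$ and $y_{ij}=-1$ otherwise. Until Section 3.4, the training set contains all $L^2$ pairs. The model is

$$f(x)=\sum_{r=1}^m a_r\,\phi(w_r\cdot x),\qquad \phi(t)=\max(t,0).$$

We assume $m>L^2$ and ignore units with $a_rw_r=0$. The *margin* is the minimum of $yf(x)$ over the training set, divided by $\sum_r|a_r|\|w_r\|$. Up to rescaling within units, maximizing it is equivalent to maximizing $\min yf(x)$ under a Euclidean constraint on all parameters.

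A test input is $(s+\eta;\,s'+\eta')$. Its symbols are fresh draws from $\mathcal N(0,I/d)$, equal in a *same* example and independent in a *different* example. The noise vectors are independent $\mathcal N(0,\sigma^2I/d)$. Training inputs are noiseless.

### 2.1 Parallel and antiparallel units

Write $w=(v^1;v^2)=(p+q;\,p-q)$, so that

$$w\cdot(z;z')=p\cdot(z+z')+q\cdot(z-z').$$

A unit is *parallel* if $v^1=v^2$, that is, $q=0$. It is *antiparallel* if $v^1=-v^2$, that is, $p=0$. It is *positive* or *negative* according to the sign of its readout.

Put $|w|=(\|p\|^2+\|q\|^2)^{1/2}=\|w\|/\sqrt2$. The *mass* of unit $r$ is $c_r=|a_r||w_r|$. Let $A$ and $B$ be the total positive and negative masses. We call $C=A+B$ the *cost* and $\rho=B/A$ the *readout ratio*.

A network *fits* if $yf\ge1$ on the training set. The maximum margin is $1/(\sqrt2\,C)$, where $C$ is the least cost of a fitting network. We call a fitting network of least cost *optimal*. The max margin networks are the positive multiples of the optimal ones.

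## 3 Same-different task analysis

We first construct a network by hand, then show that it is optimal and that its units are the only ones possible. We then turn to correlated symbols and to unseen symbols. Throughout,

$$H=L\sqrt{\frac{L^2-1}{12}},\qquad G=\frac H{\sqrt L},\qquad \theta=12^{-1/4}\approx0.537 .$$

### 3.1 Hand-crafted solution

Let the symbols be orthonormal, as Gaussian symbols become when $d\to\infty$. For a subset $S$ and a permutation $\pi$ of $\{1,\dots,L\}$, define

$$\chi_S=\sum_{i\in S}s_i-\sum_{i\notin S}s_i,\qquad \tau_\pi=\sum_i\Big(\pi(i)-\frac{L+1}2\Big)s_i .$$

Their norms are $\sqrt L$ and $G$. Averaging over all $k$-element subsets and all permutations, set

$$f(z;z')=\frac L{2k}\,\mathbb E_S\,\phi\big(\chi_S\cdot(z+z')\big)-\frac{6(L+k-2)}{L^2-1}\,\mathbb E_\pi\,\phi\big(\tau_\pi\cdot(z-z')\big).\tag{1}$$

On a *same* training pair, the two terms are $1$ and $0$. On a *different* pair they are $\frac{k-1}{L-1}$ and $\frac{L+k-2}{L-1}$, because $\mathbb E\,\phi(\pi(i)-\pi(j))=(L+1)/6$. Thus $f(x_{ij})=y_{ij}$. The masses are

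$$A=\frac{L^{3/2}}{2k},\qquad B=\frac{L^{3/2}(L+k-2)}{2H}.$$

The cheapest choices of $k$ form the set $\mathcal K=\arg\min_{1\le k\le L}(k+H/k)$. It consists of one integer or two consecutive integers, each less than $L$ and within $1$ of $\sqrt H\sim\theta L$.

### 3.2 Max margin solution

For the averaged objective of Tong and Pehlevan, neither an infinite vocabulary nor a quadratic activation is needed.

**Proposition 1.** *Take any symbols, two of which are linearly independent. Fix $a_r=\pm1$ and $\|w_r\|=1$, and maximize the average of $yf$ with the two classes weighted equally. With ReLU or quadratic activations, every maximizer has parallel positive units and antiparallel negative units.*

The strict margin couples the units to one another. Our central result solves that problem.

**Theorem 1.** *For $L\ge2$ orthonormal symbols, the maximum margin is $1/(\sqrt2\,C_L)$, where*

$$C_L=\frac{L^{3/2}}2\Big(\frac1k+\frac{L+k-2}H\Big),\qquad k\in\mathcal K .$$

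*A network is optimal if and only if the following three conditions hold.*

1. *Every positive unit has $w_r$ a positive multiple of $(\chi_S;\chi_S)$, for some $S$ with $|S|\in\mathcal K$.*
2. *Every negative unit has $w_r$ a positive multiple of $(\tau_\pi;-\tau_\pi)$, for some $\pi$.*
3. *$f(x_{ij})=y_{ij}$ for all $i,j$.*

The proofs are in Appendices A and B. When $\mathcal K=\{k\}$, averaging condition 3 over *same* pairs determines $A$. Hence every optimal network has

$$\rho=k(L+k-2)/H.$$

This equals $1$ for $L=2$ and $\sqrt6$ for $L=3$, and tends to $1+12^{1/4}\approx2.86$.

For $L=2$ the three conditions determine the function. With $g=s_1-s_2$, it is

$$f(z;z')=\tfrac12|g\cdot(z+z')|-\tfrac12|g\cdot(z-z')|.$$

Its noiseless test accuracy is exactly $3/4$, the value Tong and Pehlevan obtained heuristically.

### 3.3 Correlated symbols

At finite $d$, Gaussian symbols are not orthonormal. Continuity alone would give only approximate alignment. In fact the alignment stays exact, up to a threshold.

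**Theorem 2.** *There are absolute constants $K_1,K_2>0$ such that the following hold.*

*(a) For any symbols that can be fitted, all positive units of every optimal network are parallel.*

*(b) If $L\ge3$ and $\|\Gamma-I\|_{\rm op}\le K_1/\sqrt L$, all negative units of every optimal network are antiparallel.*

*(c) For all large $L$, there are unit symbols with $\|\Gamma-I\|_{\rm op}\le K_2/\sqrt L$ for which every optimal network has a negative unit that is not antiparallel.*

The proof is in Appendix D. For $L\le d$ symbols drawn from $\mathcal N(0,I/d)$, the singular values of the symbol matrix lie within $2\sqrt{L/d}$ of $1$ with probability at least $1-2e^{-L/2}$ (Davidson & Szarek, 2001). Part (b) therefore applies, with that probability, once $d$ exceeds a constant times $L^2$.

### 3.4 Unseen symbols and noise

We now draw the symbols from $\mathcal N(0,I/d)$. The training set consists of $P/2$ *same* and $P/2$ *different* pairs, sampled uniformly with replacement. Let $\Phi$ be the standard normal CDF, let $b=2\theta-1$, and define

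$$T(\xi)=\sqrt{2\pi}\;\mathbb E_{g\sim\mathcal N(0,1)}\,\phi\big(b\xi+\sqrt{1-b^2}\,g\big).$$

This is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Set $T^{-1}(0)=-\infty$.

**Theorem 3.** *Let $n=\min(L,d)\to\infty$ and $P/n\to\infty$, and fix $\sigma\ge0$. Let $f$ be any network whose margin is $1-o(1)$ times the maximum. The following limits hold in probability over the training data.*

*(a) Suppose $L/d\to0$. The margin is asymptotic to $\big[(\sqrt3+12^{1/4})\sqrt{2L}\big]^{-1}$, and $\rho\to\rho_*=1+12^{1/4}$. The test errors on the two classes satisfy*

$$\mathrm{err}_{\rm same}\to\Phi\Big(T^{-1}\Big(\frac{\rho_*\sigma}{\sqrt{2+\sigma^2}}\Big)\Big),\qquad \mathrm{err}_{\rm diff}\to1-\Phi\big(T^{-1}(\rho_*)\big).$$

*(b) Suppose $d/L\to0$ and $\log L=o(d)$. The margin is asymptotic to $\big[(1+\sqrt2)\sqrt{2\pi d}\big]^{-1}$, $\rho\to1+\sqrt2$, and $\mathrm{err}_{\rm diff}\to0$. Moreover, $\mathrm{err}_{\rm same}$ tends to $0$ if $\sigma^2<\sqrt2-1$ and to $1$ if $\sigma^2>\sqrt2-1$.*

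*In both cases the units align: $\sum_r|a_r|\,\|v_r^1-\operatorname{sign}(a_r)v_r^2\|=o(C)$.*

The proof is in Appendix E. In case (a), slightly more than $L$ training pairs suffice, however large $d$ is.

The limiting error in case (a) is positive even without noise. Every positive unit favors slightly more than half of the symbols, so these units share a direction that does not average out. The floor is numerically negligible, since $T^{-1}(\rho_*)\approx14.3$. The shared direction matters more under noise: the error on *same* pairs rises smoothly and crosses $1/2$ at $\sigma^2\approx0.277$. In case (b) the transition is abrupt.

## 4 Discussion

Parallel and antiparallel weights follow from margin maximization in the ReLU model itself, starting from two orthonormal symbols. Margin maximization also fixes what the units encode and explains why the negative units carry more mass. The two kinds of unit have different shapes: positive units take two values on the training symbols, whereas negative units take $L$ equally spaced values.

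Our results concern global and near-global margin maximizers. We do not prove that gradient descent reaches them. Theorem 3 leaves open the regime $L\asymp d$ and training on noisy inputs. The threshold in Theorem 2 is sharp over all Gram matrices, but Gaussian symbols may need fewer than order $L^2$ dimensions.

# Appendix

We rescale every unit so that $|w_r|=1$ and $c_r=|a_r|$. Sums over positive and negative units are written $\sum_+$ and $\sum_-$. The *coordinates* of a weight are $p_i=p\cdot s_i$ and $q_i=q\cdot s_i$. The subscript $r$ always indexes units. We write $f_{ij}=f(x_{ij})$ and $\bar f_{ij}=(f_{ij}+f_{ji})/2$.

## A Certificate details

Let $h(x,t)=\frac12[\phi(x+t)+\phi(x-t)]$. Convexity and subadditivity of $\phi$ give

$$\phi(x)\le h(x,t)\le\phi(x)+|t|/2.\tag{A.1}$$

Take weights $\alpha_i\ge0$ and $\beta_{ij}=\beta_{ji}\ge0$ for $i\ne j$. Put $\beta_i=\sum_{j\ne i}\beta_{ij}$ and $M=\frac12\sum_i(\alpha_i+\beta_i)$, and define

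$$\Psi(w)=\Psi(p,q)=\sum_i\alpha_i\phi(p_i)-\sum_{i<j}\beta_{ij}\,h(p_i+p_j,\,q_i-q_j).$$

Every network satisfies

$$\sum_ra_r\Psi(w_r)=\frac12\sum_i\alpha_if_{ii}-\sum_{i<j}\beta_{ij}\bar f_{ij}.\tag{A.2}$$

The right side is at least $M$ if the network fits. So if $|\Psi(w)|\le|w|$ for all $w$, every fitting network costs at least $M$. We call such weights a *certificate* when $M$ equals the least cost.

Note that $\Psi(0,q)=-\frac12\sum_{i<j}\beta_{ij}|q_i-q_j|$. By (A.1) and $\phi(p_i+p_j)\le\phi(p_i)+\phi(p_j)$,

$$\Psi(0,q)+\sum_i(\alpha_i-\beta_i)\phi(p_i)\le\Psi(p,q)\le\Psi(p,0).\tag{A.3}$$

**Lemma 1.** *If some network fits, then the least cost is attained with at most $L^2+1$ units, and a certificate exists. For every certificate and every optimal network:*

- *each unit is tight, meaning $\operatorname{sign}(a_r)\Psi(w_r)=|w_r|$;*
- *$f_{ii}=1$ whenever $\alpha_i>0$, and $\bar f_{ij}=-1$ whenever $\beta_{ij}>0$.*

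*Proof.* Let $V\subset\mathbb R^{L\times L}$ be the convex hull of the matrices $\pm(y_{ij}\phi(w\cdot x_{ij}))_{ij}$ with $|w|=1$. It is compact and consists of the signed outputs of networks of cost at most $1$. By Carathéodory's theorem, each point needs at most $L^2+1$ units. By the minimax theorem, the least cost satisfies

$$1/C=\max_{v\in V}\min_{ij}v_{ij}=\min_\lambda\max_{v\in V}\lambda\cdot v,$$

where $\lambda$ ranges over distributions on pairs. The map $q\mapsto-q$ shows that $V$ is invariant under transposition, so an optimal $\lambda$ can be taken symmetric. Set $\alpha_i=2C\lambda_{ii}$ and $\beta_{ij}=2C\lambda_{ij}$. The remaining claims are the equality conditions in $M\le\sum_ra_r\Psi(w_r)\le C$. ∎

**Proof of Proposition 1.** For ReLU, the objective is a positive multiple of $\sum_ra_r\Psi(w_r)$ with $\alpha_i=L-1$ and $\beta_{ij}=1$. By (A.3), $\Psi(0,q)\le\Psi(p,q)\le\Psi(p,0)$.

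We have $\Psi(p,0)>0$ if two coordinates of $p$ have opposite signs, and $\Psi(0,q)<0$ if two coordinates of $q$ differ. Both are possible. By homogeneity, a maximizer of $\Psi$ on a sphere has $q=0$ and a minimizer has $p=0$.

For quadratic activations, $\Psi$ is replaced by $\sum_{i<j}[(p_i-p_j)^2-(q_i-q_j)^2]$, and the same argument applies. ∎

## B Max margin details

The symbols are orthonormal in this section. Fix $k\in\mathcal K$ and set $\kappa=k+H/k-L$. By the definition of $\mathcal K$,

$$\ell(L+\kappa-\ell)\le H\quad\text{for }\ell=0,\dots,L,\quad\text{with equality exactly when }\ell\in\mathcal K.\tag{B.1}$$

For $L=2$ we have $\kappa=0$. For $L\ge3$ we have $H>L^2/4$, so $\kappa\ge2\sqrt H-L>0$. Comparing $k$ with $\lceil L/2\rceil$ also gives $\kappa\le L/\sqrt3-L/2+1/2\le L/4$. In all cases, therefore, $0\le\kappa<H/L$.

Let $\Psi_*$ be the functional with $\alpha_i=L-1+\kappa$ and $\beta_{ij}=1$. Its total weight is $M_*=L(2L-2+\kappa)/2=GC_L$.

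**Lemma 2.** *Given $w$, let $S=\{i:p_i>0\}$ and $\ell=|S|$, and let $\pi$ rank the $q_i$ in increasing order. Then*

$$-\,q\cdot\tau_\pi\le\Psi_*(w)\le\Lambda_\ell\;p\cdot\chi_S,\qquad \Lambda_\ell=\max\Big\{\kappa,\ \frac{\ell(L+\kappa-\ell)}L\Big\}.$$

*Proof.* Since $\kappa\ge0$, (A.3) gives

$$-\Psi_*(w)\le\tfrac12\sum_{i<j}|q_i-q_j|=q\cdot\tau_\pi.$$

This rank formula underlies the classical bound on Gini's mean difference (Glasser, 1962).

For the upper bound, observe that $\phi(x)+\phi(x')-\phi(x+x')$ equals $\min(|x|,|x'|)$ when the signs are opposite, and $0$ otherwise. Hence

$$\Psi_*(w)\le\Psi_*(p,0)=\kappa\sum_{i\in S}|p_i|+\sum_{i\in S,\,j\notin S}\min(|p_i|,|p_j|).$$

For $t\in[0,1]$, bound each minimum by $t|p_i|+(1-t)|p_j|$. The coefficient of $|p_i|$ becomes $\kappa+t(L-\ell)$ on $S$ and $(1-t)\ell$ off $S$.

If $\ell\ge\kappa$, the choice $t=(\ell-\kappa)/L$ makes both coefficients equal to $\ell(L+\kappa-\ell)/L$. If $\ell<\kappa$, the choice $t=0$ makes both at most $\kappa$. Finally, $\sum_i|p_i|=p\cdot\chi_S$. ∎

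**Proof of Theorem 1.** By (B.1) and $\kappa<H/L$, we have $\Lambda_\ell\le H/L$, with equality exactly when $\ell\in\mathcal K$. Lemma 2 and Cauchy–Schwarz give

$$-G\|q\|\le\Psi_*(w)\le G\|p\|.$$

For $w\ne0$, the equality $\Psi_*(w)=G|w|$ forces $q=0$ and $p$ to be a positive multiple of $\chi_S$ with $|S|\in\mathcal K$. The equality $\Psi_*(w)=-G|w|$ forces $p=0$ and $q$ to be a positive multiple of $\tau_\pi$. These weights do attain equality, since $\Psi_*(\chi_S,0)=H$ and $\Psi_*(0,\tau_\pi)=-G^2$.

For a fitting network, (A.2) now gives

$$GC_L=M_*\le\sum_ra_r\Psi_*(w_r)\le GC.$$

All the weights $\alpha_i,\beta_{ij}$ are positive, so the first inequality is an equality exactly under condition 3. The second is an equality exactly under conditions 1 and 2. Network (1) has cost $C_L$, and by Lemma 1 this cost is attained at width $L^2+1$. ∎

## C Stability details

Let $\varepsilon=\|\Gamma-I\|_{\rm op}<1$. A vector in the span of the symbols with coordinate vector $\hat p$ has squared norm $\hat p^\top\Gamma^{-1}\hat p$. Consequently the least cost of fitting all pairs satisfies

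$$C_L/\sqrt{1+\varepsilon}\le C\le C_L/\sqrt{1-\varepsilon}.\tag{C.1}$$

Let $u_1,\dots,u_L$ be the orthonormal columns of $[s_1\cdots s_L]\,\Gamma^{-1/2}$. Form $\chi_S$ and $\tau_\pi$ from these vectors, and fix $k\in\mathcal K$. An *ideal* positive unit has $(p,q)=(\chi_S/\sqrt L,0)$ with $|S|=k$. An ideal negative unit has $(p,q)=(0,\tau_\pi/G)$.

**Lemma 3.** *Let $L\to\infty$ and $\varepsilon\to0$. Suppose $C\le(1+o(1))C_L$, and the hinge loss $\phi(1-y_{ij}f_{ij})$ has mean $o(1)$ on each class. Then there are ideal units $\tilde w_r$ of the matching signs such that*

$$\sum_rc_r|w_r-\tilde w_r|=o(\sqrt L).\tag{C.2}$$

*For $\tilde f(x)=\sum_ra_r\phi(\tilde w_r\cdot x)$, the error $|\tilde f_{ij}-y_{ij}|$ has mean $o(1)$ on each class. Moreover,*

$$A/\sqrt L\to\frac1{2\theta},\qquad B/\sqrt L\to\frac{1+\theta}{2\theta^2}.\tag{C.3}$$

*Proof.* If the coordinates of a weight have Euclidean norm $R$, then Cauchy–Schwarz bounds the mean of $|w\cdot x_{ij}|$ over either class by $2R/\sqrt L$. Replacing $s_i$ by $u_i$ moves the coordinates of each unit by at most $\varepsilon$ in norm. Since $C=O(\sqrt L)$, the mean hinge losses change by $o(1)$. We may therefore assume $s_i=u_i$.

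Put $\delta_r=1-\operatorname{sign}(a_r)\Psi_*(w_r)/G\ge0$. Dividing (A.2) by $M_*$ gives

$$\mathbb E_\lambda[yf]=\frac1{C_L}\sum_rc_r(1-\delta_r),$$

where $\lambda$ is uniform within each class and gives each class probability at least $1/3$. The left side is at least $1-o(1)$. It follows that $C\sim C_L$, that $\sum_rc_r\delta_r=o(\sqrt L)$, and that

$$\mathbb E_\lambda|yf-1|=\mathbb E_\lambda[yf-1]+2\,\mathbb E_\lambda\phi(1-yf)\to0.$$

Consider a sequence of units with $\delta\to0$. If they are negative, Lemma 2 gives $q\cdot\tau_\pi/G\to1$. If they are positive, it gives $p\cdot\chi_S/\sqrt L\to1$ and $\Lambda_\ell/L\to\theta^2$. Now $\kappa/L\to2\theta-1$, and $\max\{2\theta-1,\,x(2\theta-x)\}$ equals $\theta^2$ only at $x=\theta$. So $\ell=k+o(L)$, and changing $o(L)$ signs produces a set of size $k$.

In either case the distance to an ideal unit tends to zero. By Markov's inequality, all but $o(\sqrt L)$ of the mass has $\delta_r=o(1)$ uniformly. This proves (C.2).

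The first paragraph shows that $\tilde f-f$ has mean absolute value $o(1)$ on each class. The mean of $\tilde f_{ii}$ is $2kA/L^{3/2}$, and it must tend to $1$. Together with $A+B\sim C_L$, this gives (C.3). ∎

## D Correlated symbol details

Fix an optimal network and a certificate. The vectors $p_r,q_r$ lie in the span of the symbols, since projecting onto the span would otherwise lower the cost.

### D.1 Proof of Theorem 2(a) and (b)

For a positive unit, tightness and (A.3) give $|w|=\Psi(p,q)\le\Psi(p,0)\le\|p\|$. Hence $q=0$, which proves (a).

For (b), it suffices to show that

$$\alpha_i>\beta_i\quad\text{for all }i.\tag{D.1}$$

Indeed, a negative unit then satisfies $|w|=-\Psi(p,q)\le-\Psi(0,q)\le\|q\|$, so $p=0$.

If no constant $K_1$ works, there is a sequence of counterexamples with $\sqrt L\,\varepsilon\to0$. Along a subsequence, either $L$ is constant or $L\to\infty$. In each case we show that (D.1) holds for some terms of the sequence, which is a contradiction.

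**Case 1: $L\ge3$ is constant.** By (C.1), a subsequence of the certificates converges to a certificate for orthonormal symbols. Multiply the limit by $G$. All units of network (1) are tight for it.

The inequality $\frac12\sum_{i<j}\beta_{ij}|q_i-q_j|\le G\|q\|$ is thus an equality at $q=\tau_\pi$, where both sides are differentiable. Equating their $i$th partial derivatives for a permutation with $\pi(i)=L$ gives $\beta_i=L-1$.

Next, $\sum_{i\in S}\alpha_i-2\sum_{\{i,j\}\subset S}\beta_{ij}$ takes the same value on all $k$-sets. Compare $R\cup\{i\}$ with $R\cup\{j\}$, and average over $(k-1)$-sets $R$ avoiding $i$ and $j$. This gives

$$\alpha_i-\alpha_j=\frac{2(k-1)}{L-2}(\beta_i-\beta_j)=0.$$

The total weight is $GC_L$, so $\alpha_i=L-1+\kappa>\beta_i$. Hence (D.1) holds eventually along the subsequence.

**Case 2: $L\to\infty$.** Lemma 3 applies, but it controls only averages over symbols. To control each symbol, we compare it with a copy of a random other symbol, in the spirit of Zykov's symmetrization in extremal graph theory. All error terms below are uniform in the symbol indices.

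Write $\langle F\rangle_\pm=L^{-1/2}\sum_\pm c_rF_r$. For a symbol $j$, let $(x_r,t_r)=\sqrt L\,(p_r\cdot s_j,\;q_r\cdot s_j)$ be its scaled coordinates. Define

$$e_j=\langle x^2+t^2\rangle_++\langle x^2+t^2\rangle_-,\qquad \bar e=\langle1\rangle_++\langle1\rangle_- .$$

By (C.3), $\bar e$ tends to a positive constant.

*Step 1: a replacement inequality.* In each unit, replace the scaled coordinates of symbol $i$ by possibly random values of size $O(\sqrt L)$. Keep all other coordinates, and call the new weights $w'_r$. Let $f'$ be the expected new network and $e'$ the expected new value of $e_i$. The certificate gives

$$\sum_ra_r\,\mathbb E\Psi(w'_r)\le\sum_rc_r\,\mathbb E|w'_r|\le C+\frac12\sum_rc_r\big(\mathbb E|w'_r|^2-1\big).$$

We have $\|\Gamma^{-1}-I\|_{\rm op}=O(\varepsilon)$. So a bounded change $\Delta$ in the unscaled coordinates $(p_i,q_i)$ changes $|w|^2$ by the change in $p_i^2+q_i^2$, plus $O(\varepsilon\|\Delta\|)$.

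Evaluate the left side using (A.2) and Lemma 1, and bound the errors on the right by Cauchy–Schwarz. Since $\sqrt L\,\varepsilon\to0$, we obtain

$$\sqrt L\Big[\frac{\alpha_i}2(f'_{ii}-1)-\sum_{j\ne i}\beta_{ij}(\bar f'_{ij}+1)\Big]\le\frac{e'-e_i}2+o\big(\sqrt{e'}+\sqrt{e_i}\big).\tag{D.2}$$

*Step 2: an upper bound on every $e_j$.* Choose $i$ with $e_i$ largest. Replace its coordinates by those of a uniformly random other symbol. Then $e'\le\bar e+o(1)$ and $f'_{ii}\ge1$. Also

$$\bar f'_{ij}+1\le\frac{f_{jj}+1}{L-1}=O\Big(\frac{1+\sqrt{e_i}}L\Big).$$

Testing the certificate on the weight whose only nonzero coordinate is $q_i=1$ shows that $\beta_i=O(1)$. Thus (D.2) gives $e_i\le\bar e+o(1+\sqrt{e_i})$, and therefore

$$\max_je_j\le\bar e+o(1).\tag{D.3}$$

*Step 3: a matching lower bound.* Fix $j$, and average the constraint $\bar f_{jl}\le-1$ over $l\ne j$. By (C.2) and the Lipschitz property of $h$, replacing the coordinates of the symbols $l$ by their ideal values changes this average by $o(1)$.

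In a positive unit, the scaled ideal values have limiting law $(\pm1,0)$, with probability $\theta$ for the plus sign. In a negative unit, they have limiting law $(0,u)$ with $u$ uniform on $[-\sqrt3,\sqrt3]$. Using (A.1), we get

$$N_j:=\langle\mathbb E_u\,h(x,t-u)\rangle_-\ge1+\langle\theta\phi(x+1)+(1-\theta)\phi(x-1)\rangle_+-o(1).\tag{D.4}$$

Direct integration gives $\mathbb E|t-u|\le\theta^2(t^2+3)$, with equality for $|t|\le\sqrt3$. So $N_j\le\langle\phi(x)+\frac{\theta^2}2(t^2+3)\rangle_-$. The constraint $f_{jj}\ge1$ reads

$$2\langle\phi(x)\rangle_+-2\langle\phi(x)\rangle_-\ge1.\tag{D.5}$$

Add $\theta$ times (D.5) to (D.4), and use $2\theta>1$. This gives

$$\langle J(x)\rangle_++\tfrac{\theta^2}2\langle t^2+3\rangle_-\ge1+\theta-o(1),$$

where $J(x)=2\theta\phi(x)-\theta\phi(x+1)-(1-\theta)\phi(x-1)$.

The function $J$ equals $0$ for $x\le-1$, equals $-\theta(1-|x|)$ for $|x|\le1$, and equals $(2\theta-1)(x-1)$ for $x\ge1$. On each piece,

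$$J(x)\le\tfrac{\theta^2}2(x^2-1)-(1-\theta)^2\phi(x-1).$$

By (C.3), $1+\theta=2\theta^2\langle1\rangle_-+o(1)$. Substituting these two facts yields

$$\tfrac{\theta^2}2\big(\langle x^2\rangle_++\langle t^2\rangle_--\bar e\big)\ge(1-\theta)^2\langle\phi(x-1)\rangle_+-o(1).$$

Comparison with (D.3) shows that

$$e_j=\bar e+o(1),\qquad\langle t^2\rangle_+=o(1),\qquad\langle\phi(x-1)\rangle_+=o(1).$$

Since $\phi(x+1)\ge2\phi(x)-\phi(x-1)$, (D.4) and (D.5) then give $N_j\ge1+\theta-o(1)$.

*Step 4: two more replacements.* Fix any $i$. Set its scaled coordinates to $(-1,0)$ in positive units and to $(0,u)$ in negative units. Then $e'=\bar e$ and $f'_{ii}=0$. By Step 3,

$$\bar f'_{ij}=\langle h(x-1,t)\rangle_+-N_j\le-1-\theta+o(1).$$

So (D.2) gives

$$\sqrt L\,\big[(\theta-o(1))\beta_i-\alpha_i/2\big]\le o(1).\tag{D.6}$$

Now set all coordinates of symbol $i$ to zero instead. Then $e'=0$, $f'_{ii}=0$ and $\bar f'_{ij}=O(1)$. Here (D.2) shows that $\sqrt L(\alpha_i+\beta_i)$ is bounded below by a positive constant.

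If $\alpha_i\le\beta_i$, then (D.6) and $\theta>1/2$ would force $\sqrt L(\alpha_i+\beta_i)=o(1)$. This proves (D.1). ∎

### D.2 Proof of Theorem 2(c)

We use $L+1$ symbols. Take orthonormal vectors $s_1,\dots,s_L,e$ and put $\bar s=L^{-1/2}\sum_{i=1}^Ls_i$. Add the symbol

$$s_0=\varepsilon\bar s+\nu e,\qquad\varepsilon=200/\sqrt L,\qquad\nu=\sqrt{1-\varepsilon^2}.$$

Then $\|\Gamma-I\|_{\rm op}=\varepsilon$. Suppose that, for arbitrarily large $L$, some optimal network has only antiparallel negative units. Its positive units are parallel by (a). By (C.1), Lemma 3 applies to this network on $s_1,\dots,s_L$. Fix a certificate for all $L+1$ symbols.

*Step 1: $\alpha_i\ge\beta_i/2$ for all $i$.* In a negative unit, raise the single coordinate $p_i$ from $0$ to $\delta>0$. Since $h(\delta,t)\ge(\delta+|t|)/2$, the value of $-\Psi$ rises by at least $\delta(\beta_i/2-\alpha_i)$. The norm rises by only $O(\delta^2)$, so tightness gives the claim.

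Consequently, $\beta_{0j}>0$ implies $f_{00}=f_{jj}=1$ and $\bar f_{0j}=-1$. Negative units vanish on *same* pairs. By subadditivity, positive units therefore contribute at most $1$ to $\bar f_{0j}$. Hence

$$\tfrac12\sum\nolimits_-c_r\,|q_r\cdot(s_0-s_j)|\le2\quad\text{whenever }\beta_{0j}>0.\tag{D.7}$$

*Step 2: $\beta_0$ is small.* For a negative unit, average the two bounds $-\Psi(0,q\pm\delta e)\le\|q\pm\delta e\|$. Using $\frac12(|t+\nu\delta|+|t-\nu\delta|)\ge\nu\delta$, we find

$$1+\tfrac12\nu\delta\beta_0-\tfrac12\sum_j\beta_{0j}|q_0-q_j|\le1+\tfrac12\delta^2.$$

Take $\delta=\nu\beta_0/2$, multiply by $c_r$, and sum over negative units. With (D.7), this gives $B\nu^2\beta_0^2/8\le2\beta_0$. Thus $\nu^2\beta_0\le16/B$.

*Step 3: positive units respond strongly to $s_0$.* For a positive unit and $\delta>0$,

$$1-\nu\beta_0\delta\le\Psi(p+\delta e,0)\le\|p+\delta e\|.$$

Letting $\delta\to0$ gives $p\cdot e\ge-\nu\beta_0$. By (C.2), $\sum_+c_r\,p_r\cdot\bar s=(b+o(1))A$. For large $L$, (C.3) therefore gives

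$$Z:=\sum\nolimits_+c_r\,p_r\cdot s_0\ge\frac{200\,b}{2\theta}-\frac{16A}B-o(1)>8.$$

*Step 4: a contradiction.* Since $f_{00}\ge2Z>1$, we have $\alpha_0=0$, and so $\beta_0=0$ by Step 1. The certificate then involves only $s_1,\dots,s_L$, and it proves that the network is optimal for those symbols.

By Theorem 1, its negative units have $q\cdot s_0=0$ and $|q_1|\le\sqrt{3/L}$. Its positive units have $|p_1|=1/\sqrt L$. Hence, for large $L$,

$$f_{01}\ge Z-(A+\sqrt3B)/\sqrt L>8-6>0.$$

This contradicts $f_{01}\le-1$. ∎

## E Test error details

We use a standard consequence of Rademacher symmetrization and contraction (Bartlett & Mendelson, 2002; Bach, 2017). For $N$ i.i.d. inputs $x_1,\dots,x_N$ with a common label $y$,

$$\mathbb E\sup_{\text{cost}(f)\le R}\Big[\mathbb E\,\phi(1-yf(x))-\frac1N\sum_{i=1}^N\phi(1-yf(x_i))\Big]=O\Big(R\sqrt{\frac{\mathbb E\|x\|^2}N}\Big).\tag{E.1}$$

The supremum is nonnegative, so Markov's inequality applies to it. We scale $f$ so that $\min yf=1$ on the sample. Its cost is then at most $1+o(1)$ times the cost of any network that fits all pairs. We work on training events whose probability tends to one.

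For a *same* test input $(z;z')$, the vectors $z+z'$ and $z-z'$ are centered Gaussians with covariances $(4+2\sigma^2)I/d$ and $2\sigma^2I/d$. For a *different* input, both have covariance $2(1+\sigma^2)I/d$.

### E.1 Proof of Theorem 3(a)

Here $\|\Gamma-I\|_{\rm op}\to0$, so $C\le(1+o(1))C_L$ by (C.1). Apply (E.1) to each class, conditionally on the symbols. Since $L/P\to0$, the mean hinge loss over all pairs of each class is $o(1)$. Lemma 3 now gives the claims about the margin, the readout ratio and the alignment.

By (C.2), $\mathbb E|f-\tilde f|=o(\sqrt{L/d})$ on test inputs. Let $v_r$ be the nonzero component, $p$ or $q$, of $\tilde w_r$. Then

$$\tilde f(z;z')=U_+(z+z')-U_-(z-z'),\qquad U_\pm(g)=\sum\nolimits_\pm c_r\,\phi(v_r\cdot g).$$

**The units spread over many directions.** We use the fact that cut semimetrics have negative type (Deza & Laurent, 1997). Let $\Delta^S_{ij}$ indicate that exactly one of $i,j$ lies in $S$. The matrix with entries $D_{ij}=\frac12(\tilde f_{ii}+\tilde f_{jj}-\tilde f_{ij}-\tilde f_{ji})$ is

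$$D=\sum\nolimits_+\frac{c_r}{\sqrt L}\,\Delta^{S_r}+\sum\nolimits_-\frac{c_r}{2G}\sum_{t=1}^{L-1}\Delta^{\{i:\,\pi_r(i)>t\}}.$$

Its entries are $O(1)$, and $|D_{ij}-2|$ has mean $o(1)$ by Lemma 3. Hence $\|D-2\,\mathbf 1\mathbf 1^\top\|_F=o(L)$.

Let $\bar u=L^{-1/2}\sum_iu_i$ and take $x\perp\bar u$. Write $\hat x_i=x\cdot u_i$ and $\hat x(S)=\sum_{i\in S}\hat x_i$. Since $\sum_i\hat x_i=0$,

$$-\tfrac12\hat x^\top\Delta^S\hat x=\hat x(S)^2,\qquad\chi_S\cdot x=2\hat x(S),\qquad\tau_\pi\cdot x=\sum_{t=1}^{L-1}\hat x(\{\pi>t\}).$$

Apply Cauchy–Schwarz to the last sum, and use $G/(2(L-1))\ge\sqrt L/7$. This gives

$$\frac{\sqrt L}7\sum_rc_r(v_r\cdot x)^2\le-\tfrac12\hat x^\top D\hat x\le o(L)\|x\|^2.$$

A second use of Cauchy–Schwarz shows that $U_+$ and $U_-$ are $o(\sqrt L)$-Lipschitz along $\bar u^\perp$.

**The limiting output.** Let $g\sim\mathcal N(0,I)$ and $\xi=g\cdot\bar u$. By the Gaussian Poincaré inequality, a Lipschitz function of a standard Gaussian has variance at most its squared Lipschitz constant. So the conditional variance of $U_\pm(g)$ given $\xi$ is $o(L)$.

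Positive units have $v_r\cdot\bar u=2k/L-1\to b$, and negative units have $v_r\cdot\bar u=0$. Computing the conditional means gives

$$U_+(g)=\frac{A\,T(\xi)}{\sqrt{2\pi}}+o_{\mathbb P}(\sqrt L),\qquad U_-(g)=\frac B{\sqrt{2\pi}}+o_{\mathbb P}(\sqrt L).$$

By homogeneity, $\sqrt{\pi d}\,f/A$ converges in distribution to

$$\sqrt{2+\sigma^2}\;T(\xi)-\rho_*\sigma\quad(\textit{same}),\qquad\sqrt{1+\sigma^2}\,\big(T(\xi)-\rho_*\big)\quad(\textit{different}),$$

where $\xi\sim\mathcal N(0,1)$. Neither limit has an atom at zero, so the error formulas follow. ∎

### E.2 Proof of Theorem 3(b)

**Upper bound on the cost.** Since $\log L=o(d)$, Bernstein's inequality and a union bound give $\max_{ij}|(\Gamma-I)_{ij}|\to0$. The function

$$\tfrac12\|z+z'\|-\tfrac{1+\sqrt2}2\|z-z'\|$$

therefore equals $y_{ij}+o(1)$ uniformly over all pairs.

For $v$ uniform on the unit sphere, $\mathbb E\,\phi(v\cdot x)=(1+o(1))\|x\|/\sqrt{2\pi d}$, with a factor independent of $x$. So this function is a mixture of units of total mass $(1+o(1))(1+\sqrt2)\sqrt{\pi d}$. As in Lemma 1, a finite network of no greater cost has the same outputs on all pairs. Thus

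$$C\le(1+o(1))(1+\sqrt2)\sqrt{\pi d}.$$

**Passing to fresh symbols.** Since $d/P\to0$, (E.1) shows that the mean hinge loss over all pairs of each class is $o(1)$.

The $L$ *same* pairs are independent. The mean over *different* pairs is an average, over orderings of the symbols, of means over $\lfloor L/2\rfloor$ independent pairs (Hoeffding, 1963). By Jensen's inequality, (E.1) applies to it as well. Since $d/L\to0$, the hinge loss on fresh noiseless pairs of each class is $o(1)$.

**Matching lower bound.** On fresh noiseless pairs, $\mathbb E\,\phi(w\cdot x)$ equals $2\|p\|/\sqrt{2\pi d}$ for the *same* class and $|w|/\sqrt{\pi d}$ for the *different* class. Therefore

$$1+\sqrt2-o(1)\le\sqrt2\,\mathbb E_{\rm same}f-\mathbb E_{\rm diff}f=\frac{C-2\sum_+c_r(1-\|p_r\|)-2\sum_-c_r\|p_r\|}{\sqrt{\pi d}}.$$

It follows that $C\sim(1+\sqrt2)\sqrt{\pi d}$ and that both sums are $o(\sqrt d)$. As in Lemma 3, $\mathbb E|f-y|\to0$ on each class.

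Round each positive unit to the nearest parallel unit with $|\tilde w|=1$, and each negative unit to the nearest such antiparallel unit. The squared distances are at most $2(1-\|p_r\|)$ and $2\|p_r\|$, respectively. By Cauchy–Schwarz, $\sum_rc_r|w_r-\tilde w_r|=o(\sqrt d)$. This proves the alignment claim, and it gives $\mathbb E|f-\tilde f|\to0$ at every fixed noise level.

**The limiting output.** Write $\tilde f=U_+(z+z')-U_-(z-z')$ as before, and let $g\sim\mathcal N(0,I/d)$. Noiseless *same* pairs show that $U_+(g)\to\frac12$ in mean. Noiseless *different* pairs then show that $U_-(g)\to\frac{1+\sqrt2}2$ in mean. Hence

$$\rho=\frac{\mathbb EU_-(g)}{\mathbb EU_+(g)}\to1+\sqrt2.$$

By homogeneity, the output on noisy *different* pairs converges in probability to $-\sqrt{1+\sigma^2}$. On noisy *same* pairs it converges to

$$\frac{\sqrt{2+\sigma^2}-(1+\sqrt2)\sigma}{\sqrt2}.$$

This is positive for $\sigma^2<\sqrt2-1$ and negative for $\sigma^2>\sqrt2-1$. ∎
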